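# Stable Task-Completed Identifiability: Recovering Task-Relevant Factors from Approximate Fits at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted model rarely reproduces the observable laws exactly. The main theorem of Task-Completed Identifiability, however, covers only exact, smooth fits with the true number and dimension of factors. We extend it to all measurable invertible candidates whose signal and response laws are within total variation $\epsilon$ of the truth. For analytic true contrasts with arbitrary nuisance structure, the Task-Relevant Rank Condition (TRC) alone places each relevant factor, with high probability, within $O(\epsilon)$ of one of boundedly many functions of single candidate factors. The same holds for $C^2$ contrasts under a split form of TRC. We then determine when one function suffices. When all factors are relevant and their signatures have no translation self-overlap, a factor is stably recovered if and only if the contrasts determine it almost surely. Its error is then $O(\epsilon)$, uniformly over the number, dimensions and regularity of the candidate factors. The sufficient direction extends to modulated nuisance factors and also recovers the task heads. The linear rate is optimal, and a smooth counterexample shows that TRC alone cannot guarantee a single function.

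## 1 Introduction

An identifiability theorem helps a learner only if its conclusion survives a small error of fit. Suppose, for example, that every task sees the orientation of an object only up to a half-turn. A learned model can then flip the orientation according to the object's color. Continuity forces a transition region in which this model is wrong, so it is not an exact solution. Yet that region can have arbitrarily small probability.

Exact identification is usually proved by differentiating an identity between log-density contrasts (Hyvärinen et al., 2019; Khemakhem et al., 2020) or between additive decoders (Lachapelle et al., 2023). Task-Completed Identifiability (TCI; Anonymous, 2027) applies this method to combined environmental and task contrasts, and its rank condition, TRC, tolerates unidentified nuisance factors. The difficulty with approximate fits is that close laws need not have close derivatives. For this reason, TCI suggests that derivative control is required and leaves stability open. The closest quantitative result, by Lyu & Fu (2022), assumes bounded fourth derivatives of the fitting error.

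We show that the candidate needs no derivative control, or even continuity. Our method resamples blocks of its independent factors, which produces grids of latent states on which the true contrasts are nearly additive. TRC restricts such grids, and only the true model is ever differentiated. The conclusions resemble the theorem that a nearly additive Boolean function is close to a function of one coordinate (Friedgut et al., 2002; Jendrej et al., 2015), with TRC taking the place of the Boolean constraint.

**Contributions.** **(i)** We prove that TRC gives recovery at a linear rate up to finitely many branches, for all measurable candidates (Section 3.1). **(ii)** We characterize when a single branch suffices and derive a stable task–factor correspondence (Section 3.2). **(iii)** We convert likelihood error into factor error, and show that the rate is optimal and the single-branch hypotheses cannot be dropped (Section 4).

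## 2 Problem Setup

### 2.1 Generative Model and Contrasts

The true model is that of TCI. The state $S=(S_1,\dots,S_d)$ lies in a product $\mathcal S$ of connected, boundaryless, $m$-dimensional $C^2$ manifolds. Each manifold has a $C^1$ volume density and a fixed Riemannian distance. In the selected environment $u_r$, $0\le r\le q_A$, the law $P_r$ of $S$ has a positive $C^2$ product density. The signal is $V=F(S)$ for a $C^2$ embedding $F$, and it is observed with known additive noise, possibly zero.

Given $S$, each response $Y_\tau$ is independent of the environment. It follows a fixed minimal regular exponential family with $C^2$ natural parameter $\eta_\tau(s)=b_\tau+\sum_j r_{\tau j}(s_j)$. Put $I_\tau=\{j:r_{\tau j}\text{ is nonconstant}\}$, $I_*=\bigcup_\tau I_\tau$ and $N_*=[d]\setminus I_*$.

With $\alpha_r=\log(dP_r/dP_0)$, the combined contrast is

$$\Psi(s)=\big((\alpha_r(s))_r,(\eta_\tau(s))_\tau\big)=\text{const}+\sum_{j=1}^d\psi_j(s_j)\in\mathbb R^q.$$

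We call $\psi_j$ the *signature* of factor $j$. TCI uses an injective affine image of $\eta_\tau$, which changes no rank below. In product charts, let the columns of $W_j$ be the first and the distinct second partial derivatives of $\psi_j$. Write $W_J=[W_j]_{j\in J}$ and $W=W_{[d]}$. TRC at $s$ is the implication

$$W(s)c=0\quad\Longrightarrow\quad c_j=0\ \text{ for all } j\in I_*. \tag{1}$$

We call the model *analytic* if its manifolds and signatures are real-analytic. This places no further condition on $F$ or $P_0$.

We say that TRC is *split* if there are a set $K\supseteq I_*$ and a linear map $L$ such that $L\psi_k$ is constant for $k\notin K$ and $LW_K$ has full column rank almost everywhere. TRC almost everywhere is automatically split when all factors are relevant, when the nuisance factors are Gaussian, and when the model is analytic with $m=1$ (Appendix C.2).

### 2.2 Candidates and Approximate Equivalence

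A *candidate* has finitely many factors $\widehat S_1,\dots,\widehat S_{\widehat d}$ with values in arbitrary standard Borel spaces. It specifies:

- mutually absolutely continuous product laws $\widehat P_r$;
- responses in the true families, with Borel natural parameters $\widehat\eta_\tau=\widehat b_\tau+\sum_a\widehat r_{\tau a}(\widehat s_a)$;
- a Borel decoder $\widehat F$ and encoder $e$ with $e\circ\widehat F=\mathrm{id}$ almost everywhere.

Its contrast $\widehat\Psi$ and signatures $\widehat\psi_a$ are defined as above. It is an *$\epsilon$-candidate* if its laws of $V$ given each $u_r$, and of each $(V,Y_\tau)$ given $u_0$, are within total variation $\epsilon$ of the true laws. Every observationally equivalent alternative of TCI, with or without noise, is a $0$-candidate by Lemma 1 of that paper.

The learned representation is $Z=e(V)$, where $V$ comes from the true model. Probabilities refer to $P_0$. By absolute continuity, the recovery bounds also hold, with other constants, under any fixed mixture of environments.

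## 3 Stable Task-Relevant Identification

### 3.1 Finitely Many Branches under TRC

**Theorem 1** (Linear-rate recovery up to finitely many branches). *Suppose that either*

*(a) the model is analytic and TRC holds on a dense set, or*

*(b) TRC is split.*

*For every $\delta>0$ and $\widehat d$ there are $N,C,\epsilon_0>0$ with the following property. For every $\epsilon\in[0,\epsilon_0]$, every $\epsilon$-candidate with $\widehat d$ factors and every $j\in I_*$, there are indices $a_1,\dots,a_N$ and Borel maps $\rho_1,\dots,\rho_N$ such that*

$$\mathbb P\Big(\min_{i\le N}\operatorname{dist}\big(S_j,\rho_i(Z_{a_i})\big)>C\epsilon\Big)\le\delta. \tag{2}$$

We call the functions $\rho_i(Z_{a_i})$ *branches*. The theorem says that any mixing above the scale $\epsilon$ amounts to a discrete choice of branch. When $\epsilon=0$ and the candidate is smooth, it returns the conclusion of TCI's Theorem 1 (Appendix C.1).

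**Why the candidate needs no regularity.** Divide the candidate factors into two blocks and resample each block several times. The true contrasts on the resulting grid are within $O(\epsilon)$ of sums $A_i+B_k$. Two of the $A_i$, and two of the $B_k$, can be joined by paths of bounded length whose sums stay within $O(\epsilon)$ of the image of $\Psi$. Along these paths, TRC and two integrations by parts show that factor $j$ barely moves in one of the two directions. Appendices B.1 and B.2 contain the proof.

### 3.2 A Single Branch and Selective Use

Assume that TRC is split. Call factor $j$ *aperiodic* if the laws of $L\psi_j(S_j)$ and $L\psi_j(S_j)+v$ are mutually singular for every $v\ne0$. This is automatic for polynomial signatures (Appendix C.2).

**Theorem 2** (Characterization of stable recovery). *Let TRC be split, and let $j\in I_*$ be aperiodic. Consider the following statements.*

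1. *$S_j$ is almost surely a function of $L\Psi(S)$.*
2. *For every $\delta>0$, Eq. (2) holds with $N=1$ and with $C,\epsilon_0$ independent of $\widehat d$.*
3. *Along every sequence of $\epsilon_n$-candidates with $\epsilon_n\to0$, there are $a_n,\rho_n$ such that $\rho_n(Z_{a_n})\to S_j$ in probability.*
4. *$S_j$ is almost surely a function of $\Psi(S)$.*

*Then $1\Rightarrow2\Rightarrow3\Rightarrow4$. All four are equivalent when $L$ can be taken to be the identity. This includes the cases where all factors are relevant or no nuisance factor is modulated.*

When the equivalence holds, a factor is therefore either unstable or recovered at the linear rate. Both analytical constructions in TCI satisfy statement 1, including the one with modulated, unidentified nuisance factors (Appendix C.2).

**Corollary 1** (Stable task–factor correspondence). *Let TRC be split, and let every $j\in I_*$ be aperiodic and satisfy statement 1. For every $\delta>0$ there are $C,c,\epsilon_0>0$ such that each $\epsilon$-candidate with $\epsilon\le\epsilon_0$ admits a map $\pi:I_*\to[\widehat d]$, Borel maps $\rho_j$ and constants $c_{\tau a}$ for which each of the inequalities*

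$$\operatorname{dist}\big(S_j,\rho_j(Z_{\pi(j)})\big)\le C\epsilon,\qquad \Big|\widehat r_{\tau a}(Z_a)-c_{\tau a}-\sum_{j\in I_\tau:\,\pi(j)=a}r_{\tau j}(S_j)\Big|\le C\epsilon$$

*holds with probability at least $1-\delta$. If the candidate factors lie in $[0,1]^m$ and their signatures are $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $0<\Lambda\epsilon\le c$, then $\pi$ is injective.*

The second inequality is a quantitative form of $\widehat I_\tau=\pi(I_\tau)$. Injectivity needs some limit on capacity, because a candidate may store all of $S$ in one factor. The limit here lets the Lipschitz constant grow like $1/\epsilon$.

## 4 Connection to Estimation and Sharpness

Suppose that the signal is observed without noise and that each selected environment has probability at least $p_{\min}>0$. Let $\mathcal L$ be the composite KL error in Eq. (17) of TCI, whose weights are at least $w_{\min}>0$. By Pinsker's inequality, a fitted candidate is an $\epsilon$-candidate with

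$$\epsilon=\sqrt{\mathcal L/(2w_{\min}p_{\min})}.$$

The errors in Section 3 are then $O(\sqrt{\mathcal L})$. Likewise, the total variation rate of any estimator with values in the candidate class passes to the factors without loss.

**Proposition 1** (Sharpness).

*(a) Let $d\ge2$ and fix $j$. There is $\delta_0>0$ such that, for each $N$, some $c_N>0$ and all small $\epsilon>0$, a $C^2$ $\epsilon$-candidate makes every list of $N$ branches miss $S_j$ by more than $c_N\epsilon$ with probability at least $\delta_0$.*

*(b) There is a compact analytic model with aperiodic factors and TRC everywhere for which statement 3 fails along smooth candidates with the true $d$ and $m$, although $\mathcal L\to0$.*

*(c) Without aperiodicity, statement 1 does not imply statement 3.*

The constructions are in Appendix C.3.

## 5 Discussion and Conclusion

Exact identification under TRC has two ingredients. The rank condition excludes continuous mixing, and this survives approximation at the optimal rate. Connectedness excludes switching between branches, and this can fail under approximation. For aperiodic factors under split TRC, switching is prevented instead when the projected contrasts determine the factor.

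**Limitations.** The constants depend on the true model and on $\delta$, and they are not explicit. The quantity $\epsilon$ concerns signal laws, so we obtain no rate from an approximate fit to noisy observations alone. We do not cover non-analytic models in which TRC is not split or holds only on a dense set; there, the exact theorem of TCI remains the available result. For rough candidates the maps $\rho_j$ need not be invertible, because a candidate factor may carry extra information.

**Future work.** The main open cases are a single-branch criterion when TRC is not split, and the gap between statements 1 and 4 when $L$ is not the identity.

## A Conventions and Approximate Equivalence

This appendix fixes notation and transfers closeness of laws to closeness of contrasts.

### A.1 Conventions and Random Grids

Constants never depend on the candidate or on $\epsilon$. We write $x\approx y$ when their distance is at most a constant times $\epsilon$. A statement holds *with high probability* (w.h.p.) if, for every $\delta>0$, its constants and list sizes can be chosen so that it fails with probability at most $\delta$ whenever $\epsilon\le\epsilon_0(\delta)$. For independent $S,S'\sim P_0$, put

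$$\kappa(r)=\sum_k\mathbb P\big(\operatorname{dist}(S_k,S'_k)\le r\big).$$

The factors have no atoms, so $\kappa(r)\to0$ as $r\to0$. Every ball of radius $r$ has $S_k$-probability at most $\kappa(2r)^{1/2}$.

Let $\xi,\zeta$ be independent and defined on the same space as $S\sim P_0$. We may realize $S=g(\xi,\zeta,\omega)$ with $g$ Borel and $\omega$ an independent uniform variable. The *random grid* is $S^{ik}=g(\xi_i,\zeta_k,\omega_{ik})$, built from independent copies. Every cell has the original law, and two cells in different rows and columns are independent. For any event $E$ concerning one cell, two applications of Jensen's inequality give the classical count (Kővári et al., 1954)

$$\mathbb P(\text{all cells of an }n\times n\text{ grid lie in }E)\ge\mathbb P(E)^{n^2}. \tag{3}$$

### A.2 Transfer of the Contrasts

**Lemma 1** (Approximate contrast transport). *For every $\epsilon$-candidate there is a coupling of $S\sim P_0$ and $\widehat S\sim\widehat P_0$ such that $\mathbb P(Z\ne\widehat S)\le\epsilon$ and $\Psi(S)\approx\widehat\Psi(\widehat S)$ w.h.p.*

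*Proof.* Couple the two signal laws maximally and apply $F^{-1}$ and $e$. It remains to show that $\Psi(S)\approx\widehat\Psi(Z)$ w.h.p. Since $\min(1,|x|)\le2|1-\exp x|$, any two densities satisfy

$$\mathbb E_p\min\big(1,|\log(p'/p)|\big)\le4\,\mathrm{TV}(p,p'). \tag{4}$$

Let $p_r,\widehat p_r$ be the signal densities with respect to a common dominating measure. Where they are positive,

$$\widehat\alpha_r(Z)-\alpha_r(S)=\log(\widehat p_r/p_r)(V)-\log(\widehat p_0/p_0)(V).$$

By (4) and Markov's inequality, $\log(\widehat p_r/p_r)\approx0$ w.h.p. under $P_r$. The same holds under $P_0\ll P_r$. This handles the environmental rows.

Fix a task with sufficient statistic $t$. For independent responses $Y,Y'$ with parameter $\eta$, define

$$c(\eta)=\min_{|w|=1}\mathbb E\min\big(1,|w^\top(t(Y)-t(Y'))|\big).$$

Minimality and compactness give $c(\eta)>0$. Apply (4) at $Y$ and at $Y'$, and subtract the log-ratios to cancel the normalizers. Since $\min(1,xy)\ge\min(1,x)\min(1,y)$ for $x,y\ge0$,

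$$c(\eta)\min(1,|\eta'-\eta|)\le8\,\mathrm{TV}(p_\eta,p_{\eta'}).$$

The triangle inequality gives $\mathbb E\,\mathrm{TV}(p_{\eta_\tau(S)},p_{\widehat\eta_\tau(Z)})\le2\epsilon$. The positive variable $c(\eta_\tau(S))$ does not depend on the candidate, so Markov's inequality finishes the proof. ∎

From now on we work with $\widehat S$ in place of $Z$. For any division $\widehat S=(\xi,\zeta)$ into two blocks, Lemma 1 gives

$$\Psi(S)\approx A(\xi)+B(\zeta)\quad\text{w.h.p.}, \tag{5}$$

with constants independent of the division and of $\widehat d$.

## B Proofs of the Stability Results

We first prove deterministic facts about nearly additive grids and then apply them to random grids. Under split TRC, write $\varphi_k=L\psi_k$ and $\Phi_J(s)=\sum_{k\in J}\varphi_k(s_k)$ for $J\subseteq K$. Neighborhoods are taken relatively compact in product charts, so that chart distances are comparable to $\operatorname{dist}$.

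### B.1 Nearly Additive Grids

For a $2\times2$ array in a chart, put $\square x=x^{11}-x^{10}-x^{01}+x^{00}$ and

$$\Delta_k(x)=|\square x_k|+|x_k^{10}-x_k^{00}|\,|x_k^{01}-x_k^{00}|.$$

Suppose that $\Delta_k(x)\approx0$ and $\operatorname{dist}(x_k^{00},x_k^{11})>r$. For small $\epsilon$, one of the two increments in the product is at least a constant times $r$, so the other is $O(\epsilon/r)$. Hence, with constants depending on $r$,

$$\big(x_k^{01}\approx x_k^{00}\text{ and }x_k^{10}\approx x_k^{11}\big)\quad\text{or}\quad\big(x_k^{10}\approx x_k^{00}\text{ and }x_k^{01}\approx x_k^{11}\big). \tag{6}$$

**Lemma 2** (Four-point inequality). *Under split TRC, almost every $s$ has a product neighborhood on which $\Delta_k(x)\le C|\square\Phi_J(x)|$ for all $k\in J\subseteq K$.*

*Proof.* Let $LW_K(s)$ have full column rank. Put $v_k=x_k^{10}-x_k^{00}$, $w_k=x_k^{01}-x_k^{00}$ and $z_k=\square x_k$. Then

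$$\begin{aligned}\square\varphi_k&=\varphi_k(x_k^{11})-\varphi_k(x_k^{11}-z_k)+\int_{[0,1]^2}D^2\varphi_k(x_k^{00}+t_1v_k+t_2w_k)[v_k,w_k]\,dt\\&=D\varphi_k(s_k)z_k+D^2\varphi_k(s_k)[v_k,w_k]+o(1)\Delta_k,\end{aligned}$$

where $o(1)\to0$ uniformly as the neighborhood shrinks. Summed over $J$, the main terms equal $LW_J(s)c$, where $c_k$ lists $z_k$ and the symmetrized products of $v_k$ and $w_k$. Since $\|vw^\top+wv^\top\|_F\ge\sqrt2|v||w|$, the norm $|c_k|$ is at least a constant times $\Delta_k$. Full column rank lets us absorb the remainders. ∎

Nuisance columns that remain dependent prevent this absorption. To handle them we use the o-minimal structure $\mathbb R_{\rm an}$ (Denef & van den Dries, 1988). Its definable sets are described by first-order formulas in polynomials and in analytic functions restricted to compact boxes. We need two known facts.

**(F1)** For a definable family $\{R_b\}$ of subsets of $\mathbb R^q$, there are one definable family $\mathcal C$ and a function $H$ with the following property. For any $n$ and any $b_1,\dots,b_n$, at most $H(n)$ members of $\mathcal C$ cover $\mathbb R^q$, and each of them is contained in or disjoint from each $R_{b_k}$. See Chernikov et al. (2020, Definition 2.5 and Fact 2.8), based on Chernikov & Simon (2015, Theorem 21).

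**(F2)** For a definable family of subsets of a fixed ball, there is an integer $M$ such that each member has at most $M$ connected components, and any two points of a component are joined within it by a path of length at most $M$. This follows from uniform finiteness, triangulation and trivialization (van den Dries, 1998, Chapters 3, 8 and 9). These let the paths be chosen in one definable family, so their coordinates have boundedly many intervals of monotonicity.

**Lemma 3** (Grid inequality). *Assume (a) or (b) of Theorem 1, and let $j\in I_*$. Almost every state has a neighborhood $O$ and an integer $n$ such that the following holds for small $\epsilon$. If $x^{ik}\in O$ and $|\Psi(x^{ik})-A_i-B_k|\le\epsilon$ for all $i,k\le n$, then some $2\times2$ subarray has $\Delta_j\le C\epsilon$.*

*Proof.* Under (b), take $n=2$ and use Lemma 2. Assume (a). The set where $D\Psi$, $W$ and $W_{N_*}$ have maximal rank is open and has full measure. Whether (1) holds depends only on the last two ranks, so by density TRC holds throughout this set. Fix a point in it.

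*Step 1: A Hessian identity.* By the constant rank theorem, after a linear change of coordinates in $\mathbb R^q$ we have locally $\Psi=(y,\gamma(y))$. Here $y=y(s)$ is an analytic submersion with connected fibers, and $\gamma$ is analytic. By (1), every vector in $\ker Dy=\ker D\Psi$ has zero $j$-component. Thus $s_j$ is a function of $y$.

Let $f$ be a monomial of degree one or two in the coordinates of $s_j$, and write $f=\bar f\circ y$. Let the row $w_f$ list the derivatives of $f$ in the order of the columns of $W$. By (1), $w_f$ annihilates $\ker W$. Hence $\lambda^\top=w_fW^+$, with $W^+$ the pseudoinverse, satisfies $\lambda^\top W=w_f$. It is smooth because $W$ has constant rank.

For each $s^*$, the additive function $f-\lambda(s^*)^\top\Psi$ therefore has zero gradient and Hessian at $s^*$. Composing with a local section of $y$ gives

$$D^2\bar f=\ell^\top D^2\gamma, \tag{7}$$

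where $\ell$ is the second block of $\lambda$ along the section.

*Step 2: Integration along paths.* Fix a small closed ball $Q$ around the value of $y$ at our point. On $\mathbb R^q$, define

$$\nu(y,y')=y'-\gamma(y),\qquad T_\epsilon=\{(y,y'):y\in Q,\ |\nu|\le\epsilon\}.$$

Regard $\bar f$ and $\ell$ as functions of $(y,y')$. Let $A(t_1)$ and $B(t_2)$ be $M$-Lipschitz paths on $[0,1]$ whose sums all lie in $T_\epsilon$, and evaluate all functions at $A(t_1)+B(t_2)$. By (7), almost everywhere,

$$-\partial_1\partial_2\bar f=\ell^\top\partial_1\partial_2\nu=\partial_1\partial_2(\ell^\top\nu)-\partial_2\big((\partial_1\ell)^\top\nu\big)-\partial_1\big((\partial_2\ell)^\top\nu\big)+(\partial_1\partial_2\ell)^\top\nu.$$

After integration over $[0,1]^2$, no derivative of $\nu$ remains on the right. Moreover, $\partial_1\partial_2\ell=D^2\ell[A',B']$ is bounded by $CM^2$. At the four corners we obtain

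$$|\square\bar f|\le C(1+M)^2\epsilon. \tag{8}$$

*Step 3: Finding the paths.* We enlarge part of the finite grid to a product of definable sets, an idea also found in Chernikov et al. (2020, Theorem 5.13). Shrink $O$ so that $y(O)$ lies in the concentric half of $Q$. After multiplying $\epsilon$ by a constant, all sums $A_i+B_k$ lie in $T_\epsilon$. Shift the $A_i$ and $B_k$ in opposite directions so that $B_1=0$. All of them then lie in a fixed ball $\mathbb B$.

Apply (F1) to the sets $T_\epsilon-B$ with parameters $(B,\epsilon)$, and intersect the members of $\mathcal C$ with $\mathbb B$. For $\mathcal A\in\mathcal C$, put

$$\mathcal A^*=\{B\in\mathbb B:\mathcal A+B\subseteq T_\epsilon\}.$$

These sets also form a definable family. Let $M$ satisfy (F2) for both families. It depends on neither $\epsilon$ nor the size of the grid.

Use $M+1$ columns and $M\cdot H(M+1)+1$ rows. Cover $\mathbb B$ as in (F1) for the sets $T_\epsilon-B_k$. Two row vectors lie in the same component of the same member $\mathcal A$. This member meets each $T_\epsilon-B_k$, so it is contained in each. Thus all the $B_k$ lie in $\mathcal A^*$, and two of them share a component. Join the two pairs by (F2) and apply (8).

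Since $\bar f$ is Lipschitz, the corresponding subarray has $\square f\approx0$ for every monomial $f$ as above. In the notation of Lemma 2, degree one gives $z_j\approx0$. Degree two then gives $v_jw_j^\top+w_jv_j^\top\approx0$. Hence $\Delta_j\approx0$. ∎

### B.2 Recovery up to Finitely Many Branches

*Proof of Theorem 1.*

*Step 1: Two blocks.* Fix a division $\widehat S=(\xi,\zeta)$ and a constant in (5). Fix finitely many neighborhoods from Lemma 3 that carry most of the mass of $P_0$.

Let primes denote fresh independent copies. Call an outcome *light* if, conditionally on it, each of $g_j(\xi,\zeta',\omega')$ and $g_j(\xi',\zeta,\omega')$ lies within $C_1\epsilon$ of $S_j$ with probability less than $\beta$. For one neighborhood $O$, let $E$ be the event that the outcome is light, $S\in O$, and (5) holds.

Suppose that an $n\times n$ grid lies in $E$. By Lemma 3 and (6), for a suitable $C_1=C_1(r)$, one of two things happens. Either two independent cells have $j$-components within $r$, or two light cells in a common row or column have $j$-components within $C_1\epsilon$. By (3) and a union bound,

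$$\mathbb P(E)^{n^2}\le n^4\kappa(r)+2n^3\beta.$$

Choosing $r$, then $C_1$, then $\beta$ makes light outcomes as rare as we wish.

Now draw $R$ fresh copies of $(\xi',\zeta',\omega')$. A non-light outcome is within $C_1\epsilon$ of one of the $2R$ resulting values with probability at least $1-(1-\beta)^R$. Fix the copies by Fubini's theorem. Then, w.h.p., $S_j\approx f$ for some $f$ in a bounded list of functions, each depending on $\xi$ alone or on $\zeta$ alone.

*Step 2: Single factors.* Apply Step 1 to the divisions $(\widehat S_{\le a},\widehat S_{>a})$ for $0\le a\le\widehat d$. This gives lists $\mathcal F_a$ of functions of $\widehat S_{\le a}$ and lists $\mathcal G_a$ of functions of $\widehat S_{>a}$. The members of $\mathcal F_0$ and $\mathcal G_{\widehat d}$ are constants, so w.h.p. $S_j$ is near none of them. Take the first $a$ for which $S_j$ is near $\mathcal F_a$. Then, w.h.p., $f\approx S_j\approx f'$ for some triple $(a,f,f')$ with $f\in\mathcal F_a$ and $f'\in\mathcal G_{a-1}$.

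For each of the boundedly many triples, draw $R'$ further copies of $\widehat S_{>a}$. Given $\widehat S_{\le a}$, they are exchangeable with the original. So the probability that $f'\approx f$ holds for the original but for no copy is at most $1/(R'+1)$. Fix the copies by Fubini's theorem. Substituting them into $f'$ gives functions of $\widehat S_a$ alone, and for large $R'$ these satisfy (2). ∎

### B.3 Splittings and Overlaps of Signatures

Assume split TRC for the rest of this appendix. The constants in the next two lemmas are uniform over all the joint laws that they allow.

**Lemma 4** (Finitely many splittings). *Let $J_0\subseteq K$. Let $A,B$ be independent random vectors on the same space as $S\sim P_0$. There is a bounded list of pairs $(J,c)$ with $J\subseteq J_0$ such that, w.h.p.,*

$$|A+B-\Phi_{J_0}(S)|\le\epsilon\quad\Longrightarrow\quad A\approx\Phi_J(S)+c\ \text{ for some listed }(J,c).$$

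*Proof.* Put $D_J=A-\Phi_J(S)$. Call a value $x$ of $D_J$ *heavy* if $\mathbb P(|D_J-x|\le C_1\epsilon)\ge\beta$. A maximal disjoint family of such balls has at most $1/\beta$ members, and every heavy value is within $2C_1\epsilon$ of one of their centers. These centers, over all $J$, form the list.

Fix finitely many neighborhoods from Lemma 2 that carry most of the mass. For one of them, let $E$ be the event that $S$ lies in it, the premise holds, and no $D_J$ is heavy. Consider a $2\times2$ grid in $E$, with rows $A_0,A_1$, such that $\operatorname{dist}(S_k^{00},S_k^{11})>r$ for all $k$. By Lemma 2, each $k\in J_0$ satisfies (6). If $J$ is the set of those satisfying the first alternative, then

$$A_1-A_0\approx\Phi_{J_0}(S^{10})-\Phi_{J_0}(S^{00})\approx\Phi_J(S^{11})-\Phi_J(S^{00}).$$

Thus $|D_J^{11}-D_J^{00}|\le C_1\epsilon$ for a suitable $C_1=C_1(r)$. These two cells are independent, and $D_J^{00}$ is not heavy. By (3), $\mathbb P(E)^4\le\kappa(r)+2^d\beta$, which can be made arbitrarily small. ∎

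**Lemma 5** (No accidental overlap). *Let $j$ be aperiodic and satisfy statement 1 of Theorem 2. For every $J\subseteq K$, every vector $v$ and every coupling of $S,S'\sim P_0$, w.h.p.,*

$$|\varphi_j(S_j)-\Phi_J(S')-v|\le\epsilon\quad\Longrightarrow\quad J=\{j\}\ \text{ and }\ S_j\approx S'_j.$$

*Proof.* Write $S_j=R(\Phi_K(S))$ almost surely. By Fubini's theorem, $\varphi_j$ is injective on a set of full measure. Let $\mu_J$ be the law of $\Phi_J(S)$, and put $\mu_j=\mu_{\{j\}}$.

*Step 1: The measure $\mu_j$ is singular to the translate of $\mu_J$ by $v$, unless $J=\{j\}$ and $v=0$.* Each $\Phi_J$ is an immersion in $s_J$ almost everywhere. Hence $\mu_j$ has no atoms, which settles $J=\varnothing$. For $|J|\ge2$, the measure $\mu_J$ vanishes on sets of Hausdorff dimension at most $m$, and $\mu_j$ is carried by such a set. For $J=\{j\}$, use aperiodicity.

Let $J=\{k\}$ with $k\ne j$, and suppose that a probability measure $\theta$ is absolutely continuous with respect to both laws. Draw $x,x'\sim\theta$ and $w\sim\mu_{K\setminus\{j,k\}}$ independently. Almost surely,

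$$x=\varphi_j\big(R(x+x'-v+w)\big).$$

By symmetry, the right side also equals $x'$. This is impossible because $\theta$ has no atoms.

*Step 2: The rate.* If the lemma fails, there are $\delta>0$, a fixed $J$, numbers $\epsilon_n\to0$ and $C_n\to\infty$, vectors $v_n$, and couplings for which the implication with constant $C_n$ fails with probability greater than $\delta$. Let $\Gamma_n$ be the joint law restricted to the failure event. Its marginals are at most $P_0$, so $(\Gamma_n)$ is tight and $(v_n)$ is bounded. Pass to subsequential limits $\Gamma$ and $v$.

The measure $\Gamma$ is nonzero, has marginals at most $P_0$, and is carried by $\{\varphi_j(s_j)=\Phi_J(s')+v\}$. Step 1 forces $J=\{j\}$ and $v=0$. Injectivity then gives $s_j=s'_j$ $\Gamma$-almost everywhere. So there are $\beta>0$ and an open set $O_j$ on which Lemma 2 holds for $\varphi_j$, such that $\Gamma_n(s_j,s'_j\in O_j)\ge\beta$ for large $n$.

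For two failing pairs $(t,t')$ and $(\tilde t,\tilde t')$ in $O_j^2$, Lemma 2 gives $|t-t'|\,|t-\tilde t|\le C\epsilon_n$. Since $\operatorname{dist}(t,t')>C_n\epsilon_n$, it follows that $\operatorname{dist}(t,\tilde t)\le C'/C_n$. Integrating against $\Gamma_n\otimes\Gamma_n$ yields $\beta^2\le\kappa(C'/C_n)\to0$, a contradiction. ∎

### B.4 The Single-Branch Characterization

*Proof of Theorem 2.* Steps 1 and 2 prove $1\Rightarrow2$.

*Step 1: Two blocks.* Apply $L$ to (5) and absorb the additive constant, so that $\Phi_K(S)\approx A(\xi)+B(\zeta)$ w.h.p. By Lemma 4, w.h.p. some entry $(J,c)$ of a bounded list satisfies

$$A\approx\Phi_J(S)+c,\qquad B\approx\Phi_{K\setminus J}(S)-c. \tag{9}$$

Label each outcome by the first such entry, or arbitrarily if there is none. Put $\chi=\mathbf 1\{j\in J\}$.

In a random grid, cells $00$ and $01$ share $A$. If their labels are $(J,c)$ and $(J',c')$ with $j\in J$, then

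$$\varphi_j(S_j^{00})+\big[\Phi_{J\setminus\{j\}}(S^{00})+c-c'\big]\approx\Phi_{J'}(S^{01}). \tag{10}$$

Fix such a pair of list entries, without conditioning on the labels. The two terms on the left of (10) are independent, because $P_0$ is a product law. Lemma 4 therefore gives a second bounded list such that, w.h.p., (10) implies

$$\varphi_j(S_j^{00})\approx\Phi_{J''}(S^{01})+c''$$

for some listed $(J'',c'')$ with $J''\subseteq J'$. Apply Lemma 5 to each entry of this list. The union bounds are valid because each failure probability is chosen after the preceding list sizes are fixed. This proves the first implication below, and the same argument for $B$ proves the second. W.h.p.,

$$\begin{aligned}\chi^{00}=1&\ \Longrightarrow\ \chi^{01}=1\text{ and }S_j^{01}\approx S_j^{00},\\ \chi^{00}=0&\ \Longrightarrow\ \chi^{10}=0\text{ and }S_j^{10}\approx S_j^{00}.\end{aligned} \tag{11}$$

By symmetry of the grid, $\chi^{00}=\chi^{01}=\chi^{11}$ w.h.p. Since $\chi^{00}$ and $\chi^{11}$ are independent, $\chi$ takes one fixed value w.h.p. Fixing the resampled variables in (11) by Fubini's theorem shows that either $S_j\approx f(\xi)$ w.h.p. for a single function $f$, or $S_j\approx f'(\zeta)$ w.h.p. for a single function $f'$.

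*Step 2: Any number of factors.* Fix $\delta<1/2$ and the corresponding constant $C$ from Step 1. Call $a\in\{0,\dots,\widehat d\}$ *left* if $S_j$ is within $C\epsilon$ of a function of $\widehat S_{\le a}$ with probability at least $1-\delta$. Define *right* likewise with $\widehat S_{>a}$. Every index is left or right. For small $\epsilon$, the index $0$ is not left and $\widehat d$ is not right.

Let $a$ be the first left index, so that $a-1$ is right. The corresponding functions $f(\widehat S_{\le a})$ and $f'(\widehat S_a,\widehat S_{>a})$ are within $2C\epsilon$ with probability at least $1-2\delta$. By independence, this remains true for some fixed value $z$ of $\widehat S_{>a}$. Then $f'(\widehat S_a,z)$ is within $3C\epsilon$ of $S_j$ with probability at least $1-3\delta$. No constant depends on $\widehat d$.

This proves statement 2. Letting $\delta\to0$ slowly gives $2\Rightarrow3$.

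*Step 3: Statement 3 implies statement 4.* Take $\widehat S=(S'_1,\dots,S'_d,\omega)$, where $S'$ has the true priors and task heads and $\omega$ is an unmodulated uniform variable. Let $g(\widehat S)$ use $\omega$ to sample from $P_0(\,\cdot\mid\Psi=\Psi(S'))$. Then $g\sim P_0$ and $\Psi(g)=\Psi(S')$ almost surely.

Partition $\mathcal S$ into countably many Borel sets $Q$ of diameter at most $1/n$. The sets $g^{-1}(Q)$ and $Q$ carry atomless measures of equal mass, so they are isomorphic modulo null sets. Together these isomorphisms give a measure-preserving, almost everywhere invertible map $G_n$ within $1/n$ of $g$.

Use the decoder $F\circ G_n$. In environment $u_r$, its total variation error is

$$\tfrac12\,\mathbb E\big|\exp\alpha_r(g)-\exp\alpha_r(G_n)\big|,$$

which tends to zero by Scheffé's lemma. The response errors tend to zero by dominated convergence. Statement 3, along a subsequence with constant $a_n$, now makes $g_j$ almost surely a function of one coordinate of $\widehat S$.

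If that coordinate were $\omega$, then $S_j$ would be independent of $\Psi(S)$. No probability law is invariant under a nonzero translation, so $\psi_j$ would be constant, contrary to $j\in I_*$. Hence $g_j$ is a function of $S'$. It is also conditionally independent of $S'$ given $\Psi(g)$, so it is a function of $\Psi(g)$. ∎

### B.5 Task Heads and Injectivity

*Proof of Corollary 1.* We may assume that $\delta$ is small. Theorem 2 supplies $\pi$ and the maps $\rho_j$. Each $r_{\tau j}$ is locally Lipschitz, so Lemma 1 shows that

$$\sum_a\Big[\widehat r_{\tau a}(\widehat S_a)-\sum_{j\in I_\tau:\,\pi(j)=a}r_{\tau j}\big(\rho_j(\widehat S_a)\big)\Big]$$

is within $C\epsilon$ of a constant w.h.p. The brackets are independent. Fixing all but one by Fubini's theorem gives the same conclusion for each bracket, which proves the bound on the task heads.

Suppose that $\pi(j)=\pi(k)=a$ with $j\ne k$, and take $\xi=\widehat S_a$ in (9). By (11), w.h.p. the event $j\notin J$ implies $S_j^{00}\approx S_j^{10}\approx\rho_j(\xi_1)\approx S_j^{11}$. This has probability at most $\kappa(C\epsilon)$. The same applies to $k$, so $|J|\ge2$ w.h.p.

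The range of $A$ is covered by $C(\Lambda/\epsilon)^m$ balls of radius $\epsilon$. Choose finitely many neighborhoods carrying most of the mass, on each of which the density is bounded and every $\Phi_J$ is bi-Lipschitz in $s_J$. On their union, for $|J|\ge2$, the variable $\Phi_J(S)$ falls in a given ball of radius $C\epsilon$ with probability $O(\epsilon^{2m})$. So (9) holds there with $|J|\ge2$ with probability $O((\Lambda\epsilon)^m)$. This is a contradiction when $c$ is small. ∎

## C Comparison with Prior Results and Further Analysis

### C.1 Relation to Prior Identifiability Results

The results below concern different models and error measures. The table compares their scope and does not rank their rates.

| Approach | Main constraint | Relation to this paper |
|---|---|---|
| Rank conditions (Hyvärinen et al., 2019; Lachapelle et al., 2023; Anonymous, 2027) | Exact fit by a smooth candidate | We use their rank condition for approximate fits by measurable candidates. |
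| Finite-sample nonlinear ICA (Lyu & Fu, 2022; Jiang, 2026) | Smoothness assumptions and network classes of bounded complexity | Lyu & Fu bound root-mean-square mixed derivatives by the fourth root of an excess-risk bound. We bound factor error by the square root of the KL error. |
| Robustness in restricted classes (Buchholz & Schölkopf, 2024; Wu, 2026) | Nearly isometric mixing, or margin and complexity bounds | Our constants involve neither decoder. |
| Gaussian paired views (Klindt et al., 2026) | Gaussian latents, alignment and whitening | They also allow measurable encoders. Our latent laws are nonparametric, and no paired views are observed. |
| Softmax representations (Nielsen et al., 2025) | Closeness in KL | They show that it need not give similar representations. Proposition 1(b) gives an obstruction under uniform TRC. |

To recover the exact theorem under the hypotheses of Theorem 1, take an observationally equivalent alternative of TCI, with comparison map $G=F^{-1}\circ\widehat F$. Apply Theorem 1 with $\epsilon=0$ and $\delta\to0$. Up to a null set, the candidate space is covered by countably many sets on each of which $G_j$ agrees with a function of one factor $\widehat s_a$.

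A $C^1$ map has zero derivative almost everywhere on any level set. By Fubini's theorem, $D_bG_j=0$ almost everywhere on such a set for $b\ne a$. By continuity, at most one block $D_aG_j$ is nonzero at each point. Steps 2–5 of TCI's proof derive its full conclusion from this fact without further use of TRC.

### C.2 Verifying the Conditions

**Split TRC.** Assume TRC almost everywhere. If the column space of $W_{N_*}$ is almost everywhere a fixed subspace, take $K=I_*$ and let $L$ have that kernel. This covers $N_*=\varnothing$ and quadratic nuisance signatures, hence Gaussian nuisance factors.

Now let the model be analytic with $m=1$. Take a box on which every $W_J$ has maximal rank. Let $K$ be the set of $k$ for which $Wc=0$ implies $c_k=0$ on this box, and put $N_0=[d]\setminus K$. Then $K\supseteq I_*$, and $\ker W$ is supported on $N_0$.

For $k\in N_0$, the vectors $\psi_k'$ and $\psi_k''$ are dependent modulo $\operatorname{col}W_{N_0\setminus\{k\}}$, a space that does not depend on $s_k$. An analytic curve whose first two derivatives are everywhere dependent lies in a line. Since the ranks are constant, $\operatorname{col}W_{N_0}$ does not depend on $s_k$ either. It is therefore a fixed subspace on the box, and we let $L$ have this kernel. By analyticity, $L\psi_k$ is constant for $k\in N_0$, and $LW_K$ has full column rank almost everywhere.

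**Aperiodicity.** Let $\varphi_j$ be polynomial, and let $X$ be the Zariski closure of its image. Then $\dim X=m$, and proper algebraic subsets of $X$ are $\mu_j$-null. If aperiodicity fails at $v$, then $X-v\subseteq X$. Iterating gives $X+\mathbb Rv\subseteq X$.

The map $(t,\lambda)\mapsto\varphi_j(t)+\lambda v$ thus has rank at most $m$. Near a point of full column rank, $v=D\varphi_j(t)w(t)$ for a smooth $w$. Differentiating along $w$ gives $D^2\varphi_j[w,w]\in\operatorname{im}D\varphi_j$. This forces $w=0$, so $v=0$.

**The constructions of TCI.** In its Appendix C.2, take $L=\mathrm{id}$ and $K=\{1,2,3\}$. The contrasts determine $(\cos s_j,\sin s_j)$ for $j\le3$. Each of these signatures traces an ellipse, which meets a distinct translate in finitely many points, so the factors are aperiodic.

In its Appendix C.4, deleting the fourth contrast leaves $(s_2-s_1^2,\ s_2^2,\ s_2^3,\ s_1)$. This has full column rank for $K=\{1,2\}$, is polynomial, and determines $s_1$. Corollary 1 therefore applies to both models.

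### C.3 Constructions Showing Sharpness

*Proof of Proposition 1.* (a) Fix $k\ne j$ and a product chart. Let $G_t$ add $t\,b(z)z_{k,1}$ to the coordinate $z_{j,1}$, where $b$ is a bump function equal to one on a box $O$. For small $t>0$, this is a diffeomorphism. Keep the true priors and heads, and use the decoder $F\circ G_t$. Densities and natural parameters change by $O(t)$ on a compact set, so this is an $O(t)$-candidate.

On $\{Z\in O\}$ we have $S_{j,1}=Z_{j,1}+tZ_{k,1}$, and the density of $Z$ is bounded above and below. Any single factor $Z_a$ omits one of these two coordinates. Integrating over that coordinate first gives

$$\mathbb P\big(Z\in O,\ \operatorname{dist}(S_j,\rho(Z_a))\le ct\big)\le Cc.$$

Take $c$ to be a small multiple of $1/N$.

(b) We use a measure-preserving shear, a device that goes back to Hyvärinen & Pajunen (1999). Let $S_1,S_2$ be independent and uniform on the complex unit circle, with one environment. Take four Bernoulli tasks with logits $\operatorname{Re}s_j^2$ and $\operatorname{Im}s_j^2$. In angular coordinates, $W$ has two diagonal blocks, each of determinant $8$. The signatures trace circles, so both factors are aperiodic.

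Let $\theta_n$ be a smooth map of the circle to itself that equals $\operatorname{sign}\operatorname{Re}z$ outside a set of measure $1/n$. Keep the true prior and heads, and compose $F$ with

$$G_n(z_1,z_2)=\big(z_1\theta_n(z_2),\,z_2\big).$$

This diffeomorphism preserves the uniform law. The bounded logits are correct wherever $\theta_n^2=1$, so both $\epsilon$ and $\mathcal L$ are $O(1/n)$. Given $Z_2$, the factor $S_1$ is uniform. Given $Z_1$, it equals each of $\pm Z_1$ with probability at least $1/2-1/n$. Statement 3 fails.

(c) Let $S$ be uniform on $(0,2)$, with Bernoulli logits $(\cos2\pi s,\ \sin2\pi s,\ s)$. TRC holds everywhere, and $\Psi$ determines $S$. The integer and fractional parts of $S$ are independent, and the logits are additive in them. They form a $0$-candidate in which $S$ is a function of neither factor alone. ∎
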